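# ON SHARP STRONG INVARIANCE PRINCIPLES FOR DISTRIBUTED PARAMETER IDENTIFICATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares identification of a finite-dimensional parameter when the model function is replaced by a numerical approximation that may change with every observation. The noise is i.i.d. with a finite moment of order $p>2$, the approximations converge together with two derivatives, the design has a limit distribution, and the limit problem has a unique nondegenerate interior minimizer. The estimates are coupled with those that the same algorithm produces under Gaussian noise. Almost surely the two differ by $O(\delta_n n^{-1/2})+o(n^{1/p-1})$, where $\delta_n\to0$ is the numerical error. Neither term can be reduced in general. The main tool is an analogue, for Gaussian couplings, of Spencer's discrepancy theorem.

**Key words:** identification, nonlinear least squares, strong invariance principle, Gaussian coupling, discrepancy.

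## 1. Introduction

The coefficients of a partial differential equation are often found by fitting its solution to noisy measurements. The solution is rarely explicit, so the fit uses a numerical approximation, which is improved as data accumulate. Two situations may be kept in mind.

EXAMPLE 1. The coefficients in $u_t=(\mathcal Vu)_x+(\mathcal Du)_{xx}$ are estimated with a Galerkin scheme, and the mesh is refined each time the sample size doubles. The model function then changes rarely.

EXAMPLE 2. The same equation is solved afresh after every observation, on a new mesh or by a new simulation. The numerical errors tend to zero, but errors at successive sample sizes need not resemble each other.

Consistency and asymptotic normality of nonlinear least squares go back to Jennrich (1969) and Wu (1981). Banks and Fitzpatrick (1990) treated approximated models, and Heunis (1988) studied strong approximation for prediction error estimators. Let $q_n$ be the estimate from $n$ observations and $q_n^0$ its noise-free counterpart. For noise with a moment of order $p>2$, Theorem 4.4 of Yin and Fitzpatrick (1992) asserts that

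$$n(q_n-q_n^0)-2\mathcal T^{-1}W(n)=o\big((n\log\log n)^{1/2}\big)\quad\text{w.p.1},\tag{1.1}$$

where $W$ is a Brownian motion and $\mathcal T$ is the limiting Hessian.

We work under their assumptions, restated as (A1)–(A4) below. Let $\hat q_n$ be the estimate computed with Gaussian noise of the same variance. Let $\delta_n$ be the uniform error in the model function and its gradient. We construct a coupling for which

$$n|q_n-\hat q_n|\le K\delta_n\sqrt n+o(n^{1/p})\quad\text{w.p.1}.\tag{1.2}$$

The right side is always $o(\sqrt n)$. Its first term can be dropped for schedules like that of Example 1. If the second derivatives are uniformly Lipschitz, $n(\hat q_n-q_n^0)$ can be replaced by an explicit Gaussian sequence. The model may be misspecified, and no rate of convergence is required of the design.

We show by examples that neither term in (1.2) can be reduced. We also show that (1.1) needs an additional hypothesis. It follows from (1.2) when $\delta_n^2\log n=o(\log\log n)$, and it can fail otherwise.

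The difficulty is that the estimate involves sums whose weights depend on $n$. For ordinary partial sums, the rate $o(n^{1/p})$ is classical; see Komlós, Major and Tusnády (1975, 1976), Sakhanenko (1985) and Einmahl (1989). Götze and Zaitsev (2009) treat independent vectors under block conditions on the covariances. Mies and Steland (2023) drop such conditions at the price of a slower rate, and Li and Wu (2026) reach the optimal rate for stationary vector processes. In these results a summand does not change once it has entered the sum.

In Example 2 the numerical error contributes an arbitrary bounded triangular array $h_{nk}$. Sums with such weights can be of order $(n\log n)^{1/2}$ (Li, Rao and Wang, 1995). We prove that i.i.d. noise $\varepsilon_k$ with a moment of order $p>2$ can nevertheless be coupled with i.i.d. normal variables $\eta_k$ so that

$$\sum_{k\le n}h_{nk}(\varepsilon_k-\eta_k)=O(\sqrt n)\quad\text{w.p.1}.\tag{1.3}$$

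The same coupling gives $o(n^{1/p})$ for slowly changing weights. To obtain (1.3) one must match about $n$ linear forms in $n$ variables. General coupling bounds in the maximum norm, such as formula (4) of Cattaneo, Masini and Underwood (2026), do not improve on $(n\log n)^{1/2}$ in this regime. As far as we know, (1.3) is new. It parallels the theorem of Spencer (1985), which removes the same logarithm from the discrepancy of $n$ sets.

The proof builds on two earlier ideas. Comparing a martingale imbedding with a Gaussian martingale of the same mean speed is the method of Eldan, Mikulincer and Zhai (2020). Steering a random walk to keep linear forms small was introduced in discrepancy theory by Bansal (2010) and Lovett and Meka (2015). Potentials like ours appear in Bansal, Laddha and Vempala (2022) and Pesenti and Vladu (2023). Here the laws of both martingales are prescribed, so only their correlation can be steered.

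Section 2 formulates the problem and localizes the estimates. The coupling is built in Section 3 and applied in Section 4. Section 5 contains the lower bounds.

Throughout, a prime denotes transposition, "w.p.1" means with probability one, and $K$ is a nonrandom constant that may vary between occurrences. We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices), $|\cdot|_\infty$ for the maximum norm and $|\cdot|_{\rm tr}$ for the trace norm. Also $\|Z\|_s=(E|Z|^s)^{1/s}$, and $A\preceq B$ means that $B-A$ is nonnegative definite.

## 2. The least squares problem

Let $X$ be a compact subset of a Euclidean space and let $g:X\to\mathbf R$ be continuous. At nonrandom points $x_k\in X$ we observe $Y_k=g(x_k)+\varepsilon_k$. The parameter ranges over a compact subset $Q_{ad}$ of an open set $Q\subset\mathbf R^r$. The model function is $f(x,q)$, its approximations are $f^N(x,q)$, and $\nabla$ denotes differentiation in $q$. We assume the following.

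**(A1)** The $\varepsilon_k$ are i.i.d., $E\varepsilon_k=0$, $E\varepsilon_k^2=\sigma^2>0$, and $E|\varepsilon_k|^p<\infty$ for some $p>2$.

**(A2)** The functions $f$, $f^N$ and their first two derivatives in $q$ are continuous on $X\times Q$. Moreover, $f^N\to f$ together with these derivatives, uniformly on $X\times Q_{ad}$.

**(A3)** The empirical distribution of $x_1,\dots,x_n$ converges weakly to a measure $\mu$.

**(A4)** The function $J^*(q)=\sigma^2+\int(g(x)-f(x,q))^2d\mu$ has a unique minimizer $q^*$ on $Q_{ad}$, which is an interior point. The matrices

$$\mathcal T=\nabla^2J^*(q^*),\qquad V=\sigma^2\int\nabla f(x,q^*)\nabla f(x,q^*)'\,d\mu$$

are positive definite.

REMARK: These are the hypotheses of Theorem 4.4 of Yin and Fitzpatrick (1992), with the joint continuity and convergence of the derivatives written out.

Fix any nonrandom sequence $N_n\to\infty$ and put $f_n=f^{N_n}$. Let $q_n$ and $q_n^0$ be measurable minimizers over $Q_{ad}$ of

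$$J_n(q)=\frac1n\sum_{k\le n}(Y_k-f_n(x_k,q))^2,\qquad J_n^0(q)=\sigma^2+\frac1n\sum_{k\le n}(g(x_k)-f_n(x_k,q))^2,$$

respectively. With $\|\varphi\|_*=\max_{X\times Q_{ad}}(|\varphi|+|\nabla\varphi|)$, define

$$\delta_n=\|f_n-f\|_*,\qquad S_n=\sum_{k\le n}\nabla f_n(x_k,q_n^0)\varepsilon_k,\qquad r_n=\Big(\frac{\log n}{n}\Big)^{1/2}.$$

The next two lemmas are of a standard kind.

**Lemma 2.1.** *Assume* (A1). *Let $\mathcal A_n\subset[-1,1]^n$ be nonrandom sets whose cardinality grows at most polynomially. Then $\max_{u\in\mathcal A_n}|\sum_{k\le n}u_k\varepsilon_k|=O((n\log n)^{1/2})$ w.p.1.*

*Proof.* Replace $\varepsilon_k$ by $\varepsilon_k1\{|\varepsilon_k|\le k^{1/p}\}$. W.p.1 this changes finitely many terms. Centering the truncated variables changes each sum by $O(\sum_{k\le n}k^{1/p-1})=O(n^{1/p})$. Bernstein's inequality, a union bound and the Borel–Cantelli lemma finish the proof. ∎

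**Lemma 2.2.** *Assume* (A1)–(A4). *There are $c>0$ and a closed ball $\mathcal B\subset{\rm Int}\,Q_{ad}$ centered at $q^*$ such that the following hold w.p.1.*

(1) *$q_n\to q^*$ and $q_n^0\to q^*$. For large $n$, $\nabla^2J_n\succeq cI$ and $\nabla^2J_n^0\succeq cI$ on $\mathcal B$.*

(2) *$n(q_n-q_n^0)=2(\mathcal T+o(1))^{-1}S_n$, and $q_n-q_n^0=O(r_n)$.*

(3) *For every $A>0$,*

$$\sup_{|q-q_n^0|\le Ar_n}\Big|\sum_{k\le n}\big(\nabla f_n(x_k,q)-\nabla f_n(x_k,q_n^0)\big)\varepsilon_k\Big|=O(\log n).$$

*Proof.* Let continuous functions $\varphi_n$ converge uniformly to $\varphi$ on $X\times Q_{ad}$. Then, uniformly in $q$,

$$\frac1n\sum_{k\le n}\varphi_n(x_k,q)\to\int\varphi(x,q)\,d\mu,\qquad\frac1n\sum_{k\le n}\varphi_n(x_k,q)\varepsilon_k\to0\quad\text{w.p.1}.$$

For $\varphi_n=\varphi$ and fixed $q$, this is (A3) and Lemma 2.1. The general case follows from uniform continuity and the boundedness of $n^{-1}\sum_{k\le n}|\varepsilon_k|$. Hence $J_n$ and $J_n^0$ converge uniformly to $J^*$ with two derivatives, and (A4) gives (1).

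For large $n$ we have $\nabla J_n(q_n)=0$ and $\nabla J_n(q_n^0)=-2S_n/n$. Integrating $\nabla^2J_n$ between these points and using Lemma 2.1 gives (2).

In (3) the weights are $O(r_n)$. On a $1/n$-net of the ball, Lemma 2.1 gives the bound $O(r_n(n\log n)^{1/2})=O(\log n)$. Passing from the net to the ball costs at most $Kn^{-1}\sum_{k\le n}|\varepsilon_k|=O(1)$. ∎

## 3. A Gaussian coupling for weighted sums

This section uses only (A1). Besides the usual martingale inequalities, we need four known results.

**Proposition 3.1.**

(1) (Rosenthal, 1970; de Acosta, 1981) *Let $a\ge2$. For independent centered Euclidean vectors $\zeta_k$,*

$$E\Big|\sum\zeta_k\Big|^a\le K_a\Big[\Big(\sum E|\zeta_k|^2\Big)^{a/2}+\sum E|\zeta_k|^a\Big],$$

*with $K_a$ independent of the dimension. The same bound holds for $E(\sum|\zeta_k|^2)^{a/2}$, and there centering is not needed.*

(2) (Móricz, 1976) *Let $a>2$ and $e_l\ge0$. If $E|T_j-T_i|^a\le(\sum_{i<l\le j}e_l)^{a/2}$ for $0\le i<j\le M$, then $E\max_j|T_j-T_0|^a\le K_a(\sum_le_l)^{a/2}$.*

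(3) (Powers and Størmer, 1970) *If $A_1,A_2\succeq0$, then $|A_1^{1/2}-A_2^{1/2}|^2\le|A_1-A_2|_{\rm tr}$.*

(4) (Skorohod imbedding; Hall and Heyde, 1980, Theorem A.1) *Under* (A1) *there are a standard Brownian motion $B$ and a stopping time $\tau$ such that $B(\tau)$ has the law of $\varepsilon_1$, $E\tau=\sigma^2$ and $E\tau^{p/2}<\infty$.*

**Lemma 3.2.** *Let $\zeta=(\zeta_1,\dots,\zeta_n)'$ have independent centered components. Let $b_0,\dots,b_M\in\mathbf R^n$ satisfy $\sum_j|b_{jk}-b_{j-1,k}|\le v_k\le1$ for each $k$. Then for $a>2$,*

$$E\max_j|(b_j-b_0)'\zeta|^a\le K_a\Big[\Big(\sum v_kE\zeta_k^2\Big)^{a/2}+\sum v_kE|\zeta_k|^a\Big].$$

*Proof.* Symmetrize with independent signs and condition on $\zeta$. Since $|b_{jk}-b_{ik}|\le1$, Khintchine's inequality verifies the hypothesis of Proposition 3.1(2) with $e_l=K_a\sum_k\zeta_k^2|b_{lk}-b_{l-1,k}|$. The left side is therefore at most $K_aE(\sum v_k\zeta_k^2)^{a/2}$. Apply Proposition 3.1(1). ∎

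The next lemma selects the instantaneous correlation of two Brownian motions. The matrices $L$ and $\Pi$ will serve the slowly changing weights, and $U$ the arbitrary ones.

**Lemma 3.3.** *Let $\Gamma$ be a symmetric $n\times n$ matrix, $\theta>0$ and $\Xi=\Gamma^2-\theta I$. Suppose that $0\preceq\Pi\preceq I$ and*

$$\Xi=\sqrt\theta(L+L')+\Pi\Xi\Pi.\tag{3.1}$$

*For every matrix $U$ with $n$ columns there is a matrix $\Phi$ with $\Phi\Phi'\preceq I$ such that $C=\Gamma^2+\theta I-\sqrt\theta(\Phi\Gamma+\Gamma\Phi')$ satisfies*

$$C\preceq8L'L+20\,\Pi(\Gamma^2+\theta I)\Pi,\tag{3.2}$$

$${\rm tr}(UCU')\le10|U\Xi U'|_{\rm tr}+8|LU'|^2+20\sqrt\theta\,|U|\,|LU'|.\tag{3.3}$$

*One can take $\Phi$ to be a Borel function of the data.*

*Proof.* All vectors below are centered and jointly Gaussian, and $\chi$ with any decoration is standard. A vector $Y$ with covariance $AA'$ can be written as $A\chi$. Indeed, take $\chi=A^+Y+(I-A^+A)\bar\chi$, where $A^+$ is the pseudoinverse and $\bar\chi$ is independent of everything else.

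Put $A_1=U\Pi\Gamma^2\Pi U'$ and $A_2=\theta U\Pi^2U'$. Choose $\chi_0,\chi_1,\chi_2$ with

$$U\Pi\Gamma\chi_1=A_1^{1/2}\chi_0,\qquad\sqrt\theta\,U\Pi\chi_2=A_2^{1/2}\chi_0.$$

Let $e=\Gamma\chi_1-\sqrt\theta\chi_2$, $D=Eee'$ and $L_0=E\chi_2e'$. Then

$$\Xi=\sqrt\theta(L_0+L_0')+D,\qquad L_0'L_0\preceq D\preceq2(\Gamma^2+\theta I),$$

where the first inequality is Bessel's. Proposition 3.1(3) and (3.1) give

$${\rm tr}(U\Pi D\Pi U')\le|U\Pi\Xi\Pi U'|_{\rm tr}\le|U\Xi U'|_{\rm tr}+2\sqrt\theta\,|U|\,|LU'|.\tag{3.4}$$

Set $L_1=L+\Pi L_0\Pi$. Then $\Xi=\sqrt\theta(L_1+L_1')+\Pi D\Pi$ and $L_1'L_1\preceq2L'L+2\Pi D\Pi$. For independent $\tilde\chi$ and $\chi_3$, the vector

$$(\sqrt\theta I+L_1')\tilde\chi+\Pi D^{1/2}\chi_3$$

has covariance $\Gamma^2+L_1'L_1$. It can thus be written as $\Gamma\chi+L_1'\chi_4$, and

$$\Gamma\chi-\sqrt\theta\tilde\chi=(L_1'\tilde\chi+\Pi D^{1/2}\chi_3)-L_1'\chi_4.$$

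With $\Phi=E\tilde\chi\chi'$, the left side has covariance $C$. Hence

$$C\preceq4L_1'L_1+2\Pi D\Pi\preceq8L'L+10\,\Pi D\Pi.$$

This gives (3.2) and, by (3.4), also (3.3). The requirements are closed conditions on $\Phi$ and the data, and $\Phi$ ranges over a compact set. A Borel selection therefore exists. ∎

From now on fix

$$s=\max\{12p,\ 4p/(p-2)\}.$$

In the next two lemmas $\Gamma$ is diagonal, with independent entries equal to $1$ with probability $\theta>0$ and to $0$ otherwise. Write $\Xi=\Gamma^2-\theta I={\rm diag}(\xi_1,\dots,\xi_n)$. For nonrandom vectors $y_k$ and $x$, Proposition 3.1(1) gives

$$\Big\|\sum\xi_ky_k\Big\|_s\le K\Big[\Big(\theta\sum|y_k|^2\Big)^{1/2}+\max_k|y_k|\Big],\qquad\|\Gamma x\|_s\le K(\sqrt\theta|x|+|x|_\infty).\tag{3.5}$$

**Lemma 3.4.** *Let $G\succeq0$ be nonrandom with $G_{kk}\le\ell^2$ for all $k$, where $\ell\ge1+\log^+(n\theta)$. For $0<u\le\theta$ put*

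$$\Pi=e^{-uG},\qquad L=\theta^{-1/2}\int_0^uGe^{-vG}\,\Xi\,e^{-vG}\,dv.$$

*Then* (3.1) *holds, and for every nonrandom $z$,*

$$\|Lz\|_s\le K\ell(u/\theta)^{1/2}|z|.\tag{3.6}$$

*If in addition $zz'\preceq G$ and $|z|^2\le n$, then*

$$\|Lz\|_s+\|\Gamma\Pi z\|_s+\sqrt\theta|\Pi z|\le K\big(\ell^2+(\theta/u)^{1/2}\big).\tag{3.7}$$

*Proof.* Differentiating $e^{-vG}\Xi e^{-vG}$ in $v$ gives (3.1). Since $G^2e^{-2vG}\preceq G/v$, each column of $Ge^{-vG}$ has length at most $\ell v^{-1/2}$. With $x(v)=e^{-vG}z$, (3.5) yields

$$\|Lz\|_s\le K\ell\int_0^uv^{-1/2}\big(|x(v)|+\theta^{-1/2}|x(v)|_\infty\big)dv.$$

The bounds $|x(v)|_\infty\le|x(v)|\le|z|$ give (3.6).

Under the additional hypothesis, $x(v)x(v)'\preceq Ge^{-2vG}$. Hence $|x(v)|^2\le\min(n,1/v)$ and $|x(v)|_\infty\le\ell$. The integral is then at most $2+\log^+(nu)+2\ell\le K\ell$. The other two terms of (3.7) are estimated by taking $v=u$ and using (3.5). ∎

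Now let $\tilde h_1,\dots,\tilde h_M\in[-1,1]^n$ be nonrandom, with $\sum_j|\tilde h_j|_\infty^s\le n$. Denote by $\mathcal U$ the set of matrices with rows

$$n^{1/(2s)}\sum_j\alpha_j\tilde h_j',\quad\pi_1^{(1+1/s)/2}\tilde h_1',\ \dots,\ \pi_M^{(1+1/s)/2}\tilde h_M',$$

where $\sum|\alpha_j|\le1$, $\pi_j\ge0$ and $\sum\pi_j\le1$. Every column of such a matrix has squared length at most $2n^{1/s}$. The following estimate is uniform over $\mathcal U$, so it will allow $U$ to depend on the past.

**Lemma 3.5.** *If $n\theta\ge1$, then $F=\sup_{U\in\mathcal U}|U\Xi U'|_{\rm tr}$ satisfies*

$$EF\le K\big(n^{1-1/s}\theta^{1-3/s}+n^{1/2+3/s}\big).$$

*Proof.* Put $\nu=n\theta$, $\Delta_{ij}=\tilde h_i'\Xi\tilde h_j$ and $\Delta=(\sum_{i,j}|\Delta_{ij}|^s)^{1/s}$. By (3.5), $\|\Delta_{ij}\|_s\le K\sqrt\nu\,|\tilde h_i|_\infty|\tilde h_j|_\infty$. Hence $E\Delta\le Kn^{2/s}\sqrt\nu$. We split $U\Xi U'$ into three parts, and recall that the trace norm is at most the sum of the lengths of the rows.

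The leading row and column contribute at most $3n^{1/s}\Delta$.

The block with $\pi_i,\pi_j\le1/\nu$ equals $\sum_k\xi_ky_ky_k'$, where $|y_k|^2\le\sum_{\pi_j\le1/\nu}\pi_j^{1+1/s}\le\nu^{-1/s}$. It contributes at most $\nu^{-1/s}\sum|\xi_k|$.

By symmetry, the remaining entries contribute at most

$$2\sum_{i:\,\pi_i>1/\nu}\Big(\sum_{j:\,\pi_j\le\pi_i}(\pi_i\pi_j)^{1+1/s}\Delta_{ij}^2\Big)^{1/2}.$$

For these indices,

$$(\pi_i\pi_j)^{(1+1/s)/2}\le\pi_i^{1/2+2/s}\pi_j^{1/2-1/s}\le\nu^{1/2-3/s}\pi_i^{1-1/s}\pi_j^{1/2-1/s}.$$

Hölder's inequality, first in $j$ and then in $i$, bounds this contribution by $2\nu^{1/2-3/s}\Delta$.

None of the three bounds depends on $U$. Take expectations, using $E\sum|\xi_k|\le2\nu$. ∎

**Proposition 3.6.** *Assume* (A1). *There are a constant $R_0$ and numbers $P_m(x)$, with $\sum_mP_m(x)<\infty$ for each $x>0$, which depend only on $p$ and the law of $\varepsilon_1$ and have the following property.*

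*Let $n=2^m$ and $w_j=(1+j/n)^{1/4}$. Let $h_1,\dots,h_M\in[-1,1]^n$, and let $b_0=0,b_1,\dots,b_M\in\mathbf R^n$ satisfy $\sum_j|b_{jk}-b_{j-1,k}|\le1$ for each $k$. Then $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$ can be coupled with $\eta\sim N(0,\sigma^2I)$ so that, for all $x>0$,*

$$P\Big(\max_j|b_j'(\varepsilon-\eta)|>xn^{1/p}\Big)+P\Big(\max_jw_j^{-1}|h_j'(\varepsilon-\eta)|>R_0\sqrt n\Big)\le P_m(x).$$

*Proof.* We may assume that $m$ is large. No constant $K$ below depends on $m$, $M$ or the vectors.

*Step 1. The imbedding.* Take independent copies $(B_k,\tau_k)$, $k\le n$, of the pair in Proposition 3.1(4). Put

$$B=(B_1,\dots,B_n)',\qquad\theta(t)=P(\tau>t),\qquad\Gamma(t)={\rm diag}(1\{\tau_k>t\}).$$

Let $\bar B$ be an independent standard Brownian motion in $\mathbf R^n$. For any progressively measurable $\Phi$ with $\Phi\Phi'\preceq I$, Lévy's theorem shows that

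$$\tilde B=\int\Phi\,dB+\int(I-\Phi\Phi')^{1/2}d\bar B$$

is a standard Brownian motion. Hence $\varepsilon=\int_0^\infty\Gamma\,dB$ and $\eta=\int_0^\infty\sqrt\theta\,d\tilde B$ have the required laws. The martingale

$$y(t)=\int_0^t\Gamma\,dB-\int_0^t\sqrt\theta\,d\tilde B$$

ends at $\varepsilon-\eta$. Its quadratic variation is $\int C\,dt$, with $C$ as in Lemma 3.3 and $C\preceq4I$.

For $i\ge0$ let $t_i=\inf\{t\ge0:\theta(t)\le2^{-i}\}$ and $\gamma_i=2^{-i/p}t_{i+1}^{1/2}$. We call $[t_i,t_{i+1})$ stage $i$. On it, $2^{-i-1}<\theta\le2^{-i}$. The quantile formula for $E\tau^{p/2}$ gives

$$\sum_i\gamma_i^p\le4E\tau^{p/2},\qquad\text{so}\qquad t_{i+1}\le K2^{2i/p}\quad\text{and}\quad\int_0^\infty\theta^{1-3/s}dt<\infty.\tag{3.8}$$

Let $t_*=t_{\lceil m/s\rceil}$ and $\kappa=(1/2-1/p)/s$. Then

$$t_*\le Kn^{1/s},\qquad\theta\ge\tfrac12n^{-1/s}\ \text{ on }[0,t_*),\qquad\int_{t_*}^\infty\theta\,dt\le Kn^{-2\kappa}.\tag{3.9}$$

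*Step 2. The matrices $L$ and $\Pi$.* Fix a stage $i<m$ and let $\ell=m-i+1$. Put $v(j)=\sum_k\sum_{l\le j}|b_{lk}-b_{l-1,k}|\le n$. Divide $\{0,\dots,M\}$ into cells according to the value of $\lfloor v(j)/2^i\rfloor$. List the first vectors of the nonempty cells as $\beta_0=0,\beta_1,\dots,\beta_{2^{m-i}}$, repeating the last one if necessary. Define

$$G=\ell\sum_{(a,e]}(\beta_e-\beta_a)(\beta_e-\beta_a)',$$

where the sum is over the dyadic subintervals of $(0,2^{m-i}]$ of length at least one.

These intervals form $\ell$ partitions, so $G_{kk}\le\ell^2$. Each $\beta_l$ is a sum of at most $\ell$ of the increments, so $\beta_l\beta_l'\preceq G$. Also $|\beta_l|^2\le n$. During stage $i$, define $L(t)$ and $\Pi(t)$ by Lemma 3.4 with this $G$ and with $u=\min(\theta(t),n^{-1/p})$.

*Step 3. The barrier and the choice of $\Phi$.* Let $R\ge1$ be a constant to be chosen, and let $\psi(z)=(1-z^2)^{-2s}$ for $|z|<1$. Define

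$$z_j=\frac{h_j'y}{R\sqrt n\,w_j},\qquad\lambda_j=\frac{\psi(z_j)}{nw_j^8},\qquad\Lambda(y)=\sum_j\lambda_j$$

on the set where all $|z_j|<1$. Since $\sum_jw_j^{-8}\le n$, we have $\Lambda(0)\le1$. For the same reason, the vectors $\tilde h_j=w_j^{-1/2}h_j$ are admissible in Lemma 3.5. Note that

$$|d\psi/dz|\le4s\,\psi^{1+1/(2s)},\qquad0\le d^2\psi/dz^2\le K\psi^{1+1/s},\qquad\psi(z_j)^{1/s}\le n^{1/s}w_j\lambda_j^{1/s}.$$

On $\{\Lambda\le2\}$, termwise differentiation in $y$ therefore gives

$$\nabla\Lambda=\frac{16s}{R}\,n^{1/(2s)-1/2}\sum_j\alpha_j\tilde h_j,\qquad\nabla^2\Lambda\preceq\frac K{R^2}\,n^{1/s-1}\sum_j\lambda_j^{1+1/s}\tilde h_j\tilde h_j',$$

with $|\alpha_j|\le\lambda_j/2$. Let $U(y)\in\mathcal U$ correspond to these $\alpha_j$ and to $\pi_j=\lambda_j/2$. With $K$ independent of $R$,

$$\nabla\Lambda\nabla\Lambda'\preceq KR^{-2}n^{-1}U'U,\qquad\nabla^2\Lambda\preceq KR^{-2}n^{1/s-1}U'U.\tag{3.10}$$

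Let $T=t_*\wedge\inf\{t:\Lambda(y(t))=2\}$. For $t<t_m$, choose $\Phi(t)$ by Lemma 3.3 from $\Gamma(t),\theta(t),L(t),\Pi(t)$ and a matrix $U$. Before $T$, this matrix is the value of $U(y)$ at the latest update time. From $T$ on, it is zero. For $t\ge t_m$ take $\Phi=0$.

Updates occur at time $0$ and whenever $y$ has moved a fixed small distance since the preceding update. The process is thus defined by explicit stochastic integrals from one update to the next. Since $C\preceq4I$, the update times do not accumulate. The function $U(\cdot)$ is bounded and uniformly continuous on $\{\Lambda\le2\}$. We take the distance so small that, before $T$, replacing the frozen matrix by $U(y(t))$ changes ${\rm tr}(UCU')$ by at most $1$.

*Step 4. The forms $h_j$ up to time $t_*$.* Let

$$\Theta=\int_0^T{\rm tr}\big(U(y)CU(y)'\big)dt,\qquad\rho(t)=\max_j|L(t)\tilde h_j|,$$

and let $F(t)$ be the quantity in Lemma 3.5 at time $t$. Every $U\in\mathcal U$ satisfies $|U|^2\le2n^{1+1/s}$ and $|LU'|^2\le2n^{1/s}\rho^2$. By (3.3),

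$$\Theta\le10\int_0^{t_*}F\,dt+K\int_0^{t_*}\big(1+n^{1/s}\rho^2+n^{1/2+1/s}\sqrt\theta\,\rho\big)dt.\tag{3.11}$$

The right side is a function of $\tau_1,\dots,\tau_n$ alone, and it does not involve $R$.

By Lemma 3.5, (3.8) and (3.9), the first integral has mean at most $Kn^{1-1/s}$. Changing one $\tau_k$ changes it by at most $2n^{1/s}t_*\le Kn^{2/s}$. By the Efron–Stein inequality, its variance is at most $Kn^{1+4/s}$.

For the second integral, use (3.6), $u\le n^{-1/p}$ and $1/(2p)\ge6/s$ to get

$$\|\rho\|_s\le\Big(\sum_j\|L\tilde h_j\|_s^s\Big)^{1/s}\le Km\,\theta^{-1/2}n^{1/2-5/s}.$$

By (3.9), the second integral has mean at most $Km^2n^{1-3/s}$. The inequalities of Chebyshev and Markov now give a constant $K_0$, independent of $R$, with

$$P(\Theta>K_0n^{1-1/s})\le Km^2n^{-2/s}.$$

By Itô's formula and (3.10),

$$\Lambda(y(T))\le1+K_1R^{-2}n^{1/s-1}\Theta+\mathcal M(T),$$

where $K_1$ depends only on $s$, and $\mathcal M$ is a continuous martingale with $\mathcal M(0)=0$ and $\langle\mathcal M\rangle(T)\le K\Theta/n$. Fix $R$ with $R^2\ge2K_0K_1$.

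Suppose that $\Lambda(y(T))=2$ and $\Theta\le K_0n^{1-1/s}$. Then $\mathcal M(T)\ge1/2$, while $\langle\mathcal M\rangle(T)\le Kn^{-1/s}$. Stop $\mathcal M$ when its quadratic variation exceeds this level. Doob's inequality then bounds the probability of the event by $Kn^{-1/s}$.

If $\Lambda(y(T))<2$, then $T=t_*$ and all $|z_j|<1$ at that time. Consequently

$$P\Big(\max_jw_j^{-1}|h_j'y(t_*)|>R\sqrt n\Big)\le Kn^{-1/s}.\tag{3.12}$$

*Step 5. The forms $h_j$ after time $t_*$.* Let $\bar\tau_k=\tau_k\wedge n^{2/p}$. The event that $\bar\tau_k\ne\tau_k$ for some $k$ has probability at most $2^mP(\tau^{p/2}>2^m)$, which is summable in $m$. Outside this event, $y(\infty)-y(t)$ equals the vector $e(t)$ with components

$$e_k(t)=\big[B_k(\bar\tau_k)-B_k(\bar\tau_k\wedge t)\big]-\int_t^\infty\sqrt\theta\,d\tilde B_k.$$

Each of the two terms, taken separately, forms a centered i.i.d. family in $k$. Apply Lemma 3.2 to each, together with the Burkholder–Davis–Gundy inequality. For $a>2$ and nonrandom $t$ we obtain

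$$\big\|\max_j|b_j'e(t)|\big\|_a+\max_j\|h_j'e(t)\|_a\le K_a\Big[\Big(n\int_t^\infty\theta\Big)^{1/2}+\big(nE\bar\tau_1^{a/2}\big)^{1/a}\Big].\tag{3.13}$$

Take $a=3/\kappa$. Since $\sum_jw_j^{-a}\le n$, (3.9) gives

$$\big\|\max_jw_j^{-1}|h_j'e(t_*)|\big\|_a\le Kn^{\kappa/3}\big(n^{1/2-\kappa}+n^{1/p+\kappa/3}\big)\le Kn^{1/2-\kappa/3}.$$

This maximum exceeds $\sqrt n$ with probability at most $K/n$. Together with (3.12), this proves the assertion on the $h_j$, with $R_0=R+1$.

*Step 6. The forms $b_j$.* Fix a stage $i<m$ and put $y^i=y(t_{i+1})-y(t_i)$. By (3.2) and (3.7), during this stage

$$\|\beta_l'C\beta_l\|_{s/2}\le K(\ell^4+\theta n^{1/p}).$$

Since $\int_0^\infty\theta\,dt=\sigma^2$, the inequalities of Burkholder–Davis–Gundy and Minkowski give

$$\|\beta_l'y^i\|_s\le K\big(\ell^2t_{i+1}^{1/2}+n^{1/(2p)}\big).$$

Within one cell, the coordinate variations $v_k$ of the $b_j$ satisfy $v_k\le1$ and $\sum v_k\le2^i$. Each of the two integrals forming $y^i$ has independent centered components. Their moments of order $a\in\{2,s\}$ are at most $K2^{-i}t_{i+1}^{a/2}$. By Lemma 3.2, the maximum of $|(b_j-\beta_l)'y^i|$ over the cell of $\beta_l$ has $L^s$ norm at most $Kt_{i+1}^{1/2}$.

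There are at most $2^{m-i}+1$ cells. Taking the maximum over them and summing over the stages, we get

$$n^{-1/p}\big\|\max_j|b_j'y(t_m)|\big\|_s\le K\sum_{i<m}(m-i+1)^22^{-(m-i)(1/p-1/s)}\gamma_i+Kn^{1/s-1/(2p)}.$$

By (3.8) and Young's convolution inequality, the $s$-th power of the right side is summable in $m$.

Finally, (3.13) gives

$$n^{-s/p}E\max_j|b_j'e(t_m)|^s\le K\Big(\sum_{i\ge m}2^{-(i-m)(1-2/p)}\gamma_i^2\Big)^{s/2}+K2^{m(1-s/p)}E(\tau\wedge2^{2m/p})^{s/2}.$$

The first term is summable in $m$, again by Young's inequality. The second sums to at most $KE\tau^{p/2}$, as one sees by splitting the sum at $2^m=\tau^{p/2}$. Markov's inequality completes the proof. ∎

**Theorem 3.7.** *Assume* (A1). *Let $a_{nk},h_{nk}\in\mathbf R^r$, $1\le k\le n$, be nonrandom, with $|h_{nk}|\le1$ and*

$$\sup_{n,k}|a_{nk}|<\infty,\qquad\sup_n\sum_{j=n}^{2n}\max_{k\le j}|a_{j+1,k}-a_{jk}|<\infty.\tag{3.14}$$

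*On an enlarged probability space there are i.i.d. $N(0,\sigma^2)$ variables $\eta_k$ such that, w.p.1,*

$$\sum_{k\le n}a_{nk}(\varepsilon_k-\eta_k)=o(n^{1/p}),\qquad\limsup_n\frac1{\sqrt n}\Big|\sum_{k\le n}h_{nk}(\varepsilon_k-\eta_k)\Big|\le K.$$

*The constant $K$ depends only on $r$, $p$ and the law of $\varepsilon_1$.*

*Proof.* Put $a_{jk}=h_{jk}=0$ for $k>j$. Consider the block $I_m=\{k:2^m\le k<2^{m+1}\}$ and the sample sizes $2^m\le j\le2^{2pm}$. Superscripts $i\le r$ denote components.

List the vectors $(h^i_{jk})_{k\in I_m}$ in order of increasing $j$. Those belonging to $j$ occupy positions at most $rj$. Next list the vectors $(2^m/j)^{1/(2p)}(a^i_{jk})_{k\in I_m}$, running through all $j$ for each $i$ in turn. By (3.14), the variation of each coordinate along this second list is bounded independently of $m$, because successive dyadic ranges of $j$ contribute a geometric series.

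After dividing the second list by a constant, apply Proposition 3.6. Do this independently for all blocks. By the Borel–Cantelli lemma, the following holds w.p.1. For each $x>0$, all large $m$ and all $2^m\le j\le2^{2pm}$,

$$\Big|\sum_{k\in I_m}a_{jk}(\varepsilon_k-\eta_k)\Big|\le x(2^mj)^{1/(2p)},\qquad\Big|\sum_{k\in I_m}h_{jk}(\varepsilon_k-\eta_k)\Big|\le K(2^mj)^{1/4}.$$

Summed over $2^m\le j$, these bounds give $Kxj^{1/p}$ and $K\sqrt j$.

The blocks with $2^{2pm}<j$ contain only indices $k<2j^{1/(2p)}$. By the strong law of large numbers they contribute $O(j^{1/(2p)})$. For large $j$ they include all exceptional blocks. Since $x$ is arbitrary, the theorem follows. ∎

## 4. The strong invariance principle

Given i.i.d. $N(0,\sigma^2)$ variables $\eta_k$, define $\hat J_n$, $\hat q_n$ and $\hat S_n$ as in Section 2, with $\eta_k$ in place of $\varepsilon_k$. Lemmas 2.1 and 2.2 apply to them as well. We can now prove the main result.

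**Theorem 4.1.** *Assume* (A1)–(A4), *and let $N_n\to\infty$ be any nonrandom sequence. On an enlarged probability space there are i.i.d. $N(0,\sigma^2)$ variables $\eta_k$ such that*

$$n|q_n-\hat q_n|\le K\delta_n\sqrt n+o(n^{1/p})\quad\text{w.p.1}.\tag{4.1}$$

*In particular, $\sqrt n(q_n-\hat q_n)\to0$ w.p.1. If in addition*

$$\sup_n\sum_{j=n}^{2n}\|f_{j+1}-f_j\|_*<\infty,\tag{4.2}$$

*then the $\eta_k$ can be chosen so that $n(q_n-\hat q_n)=o(n^{1/p})$ w.p.1.*

*Proof.* Let $\bar f_n=f$ for the first assertion and $\bar f_n=f_n$ for the last. Put $\bar\delta_n=\|f_n-\bar f_n\|_*$. Let $\bar J_n$ be $J_n^0$ with $\bar f_n$ in place of $f_n$, and let $\bar q_n$ minimize it over $Q_{ad}$. Lemma 2.2(1) applies to $\bar J_n$ and $\bar q_n$. Uniformly on $\mathcal B$,

$$|\nabla\bar J_{n+1}-\nabla\bar J_n|\le K\big(n^{-1}+\|\bar f_{n+1}-\bar f_n\|_*\big),\qquad|\nabla J_n^0-\nabla\bar J_n|\le K\bar\delta_n.$$

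By strong convexity, bounds of the same form hold for $|\bar q_{n+1}-\bar q_n|$ and $|q_n^0-\bar q_n|$ when $n$ is large. Thus $a_{nk}=\nabla\bar f_n(x_k,\bar q_n)$ satisfies (3.14), and for large $n$,

$$\nabla f_n(x_k,q_n^0)=a_{nk}+K\bar\delta_nh_{nk},\qquad|h_{nk}|\le1.\tag{4.3}$$

Both arrays are nonrandom. Theorem 3.7 provides $\eta_k$ with

$$|S_n-\hat S_n|\le K\bar\delta_n\sqrt n+o(n^{1/p})\quad\text{w.p.1}.$$

For large $n$, both $q_n$ and $\hat q_n$ lie in $\mathcal B$, and $\nabla J_n(q_n)=\nabla\hat J_n(\hat q_n)=0$. Hence

$$cn|q_n-\hat q_n|\le n|\nabla J_n(\hat q_n)-\nabla\hat J_n(\hat q_n)|=2\Big|\sum_{k\le n}\nabla f_n(x_k,\hat q_n)(\varepsilon_k-\eta_k)\Big|.$$

We have $\hat q_n-q_n^0=O(r_n)$. By Lemma 2.2(3), applied to both noise sequences, the last sum equals $S_n-\hat S_n+O(\log n)$. This proves the theorem. ∎

REMARK: Condition (4.2) holds if $N_j$ changes a bounded number of times between $n$ and $2n$, as in Example 1. The rate $o(n^{1/p})$ is then attained however slowly the approximations converge.

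**Corollary 4.2.** *Assume* (A1)–(A4). *Suppose that near $q^*$ the functions $\nabla^2f_n(x,\cdot)$ are Hölder continuous of order $\alpha\in(0,1]$, uniformly in $n$ and $x$. With the $\eta_k$ of* (4.1), *the Gaussian sequence $Z_n=2(\nabla^2J_n^0(q_n^0))^{-1}\hat S_n$, defined for large $n$, satisfies*

$$|n(q_n-q_n^0)-Z_n|\le K\delta_n\sqrt n+o(n^{1/p})+O\big(n^{(1-\alpha)/2}\log n\big)\quad\text{w.p.1}.$$

*The last term can be omitted if $\alpha>1-2/p$.*

*Proof.* By Lemma 2.2(3), the equation $\nabla\hat J_n(\hat q_n)=0$ reads $n\nabla J_n^0(\hat q_n)=2\hat S_n+O(\log n)$. Taylor's formula gives

$$\nabla J_n^0(\hat q_n)=\nabla^2J_n^0(q_n^0)(\hat q_n-q_n^0)+O(r_n^{1+\alpha}).$$

Combine these two relations with (4.1). ∎

**Corollary 4.3.** *Assume* (A1)–(A4) *and $\delta_n^2\log n=o(\log\log n)$. Then* (1.1) *holds on an enlarged space, with a Brownian motion $W$ of covariance $V$.*

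*Proof.* Put $\phi_n=(n\log\log n)^{1/2}$. Take $a_{nk}$ as in the proof of (4.1), and let $A_n=\sum_{k\le n}a_{nk}\eta_k$. By (4.3) and Lemma 2.1, $\hat S_n-A_n=o(\phi_n)$. In view of (4.1), Lemma 2.2(2) and the law of the iterated logarithm for $W$, it suffices to construct $W$ with $A_n-W(n)=o(\phi_n)$.

Let $a_k^*=\nabla f(x_k,q^*)$. By (A3) we can choose integers $n_i$, with gaps $m_i=n_{i+1}-n_i$, such that $m_i/n_i\to0$ slowly enough that

$$m_i/n_i\ge i^{-1/2},\qquad V_i=\frac{\sigma^2}{m_i}\sum_{n_i<k\le n_{i+1}}a_k^*a_k^{*\prime}\to V.$$

The first condition gives $\log i=O(\log\log n_i)$. Write $\sum_{n_i<k\le n_{i+1}}a_k^*\eta_k=(m_iV_i)^{1/2}\chi_i$ with independent standard normal vectors $\chi_i$. Set $W(n_{i+1})-W(n_i)=(m_iV)^{1/2}\chi_i$, and complete $W$ with an independent initial segment and independent Brownian bridges.

Since $\max_k|a_{nk}-a_k^*|\to0$, we have $E|A_{n_i}-W(n_i)|^2=o(n_i)$. As $n$ runs from $n_i$ to $n_{i+1}$, the coefficient of $\eta_k$ in $A_n$ has variation at most $Km_i/n_i$ for $k\le n_i$, and at most $K$ for the $m_i$ other indices. Lemma 3.2 and Doob's inequality therefore show that

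$$D_i=\max_{n_i\le n\le n_{i+1}}|A_n-W(n)|$$

satisfies $\|D_i\|_2=o(\sqrt{n_i})$. As $D_i$ is a norm of a centered Gaussian vector, Gaussian concentration and the Borel–Cantelli lemma give $D_i=O(\|D_i\|_2\sqrt{\log i})=o(\phi_{n_i})$ w.p.1. ∎

## 5. Sharpness of the rates

The example uses Hadamard matrices, as does the discrepancy lower bound of Olson and Spencer (1978). Let $X=[0,1]$, $Q=\mathbf R$, $Q_{ad}=[-1,1]$, $g=0$, $f(x,q)=q$ and $N_n=n$. Let $x_k$ be the fractional part of $k\sqrt2$. Fix any positive sequence $\omega_m\to0$.

For $m\ge1$ put $M=2^{m-1}$, and let $H$ be an $M\times M$ matrix with entries $\pm1$ and $H'H=MI$. Write $n\in[2^m,2^{m+1})$ as $n=2^m+2(i-1)+e$, with $1\le i\le M$ and $e\in\{0,1\}$. Choose a continuous $u_n:X\to[-1,1]$ with

$$u_n(x_k)=(-1)^eH_{ik}\quad(k\le M),\qquad u_n(x_k)=0\quad(M<k\le n).$$

Define $f^1=f$ and

$$f^n(x,q)=q\,(1+\omega_mu_n(x)).\tag{5.1}$$

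Then (A2)–(A4) hold, with $q^*=q_n^0=0$, $\mathcal T=2$, $V=\sigma^2$ and $\delta_n=2\omega_m$. W.p.1, $q_n=S_n/d_n$ for large $n$, where $d_n=\sum_{k\le n}(1+\omega_mu_n(x_k))^2\sim n$. With $\varepsilon^m=(\varepsilon_1,\dots,\varepsilon_M)'$, we have

$$S_n-S_{n+1}=\delta_n(H\varepsilon^m)_i-\varepsilon_{n+1},\qquad n=2^m+2(i-1).\tag{5.2}$$

**Theorem 5.1.** *Assume* (A1) *and consider the model* (5.1).

(1) *Suppose that $\varepsilon_1$ is not normal and $\delta_n\sqrt n\to\infty$. Then no jointly Gaussian sequence $Z_n$, on any enlarged space, satisfies $nq_n-Z_n=o(\delta_n\sqrt n)$ w.p.1. In particular, no coupling gives $n(q_n-\hat q_n)=o(\delta_n\sqrt n)$ w.p.1.*

(2) *If $\limsup_n\delta_n^2\log n/\log\log n>0$, then no Brownian motion satisfies* (1.1). *If this upper limit is infinite, then $\limsup_n(n/\log\log n)^{1/2}|q_n-q_n^0|=\infty$ w.p.1.*

*Proof.* (1) Suppose that such $Z_n$ exist. After multiplying them by $d_n/n$, we have $S_n-Z_n=o(\delta_n\sqrt n)$. Define a Gaussian vector $\chi^m\in\mathbf R^M$ by

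$$(H\chi^m)_i=(Z_n-Z_{n+1})/\delta_n,\qquad n=2^m+2(i-1).$$

Use (5.2) and $\sum_{k\le4M}\varepsilon_k^2=O(M)$. W.p.1,

$$\sqrt M\,|\varepsilon^m-\chi^m|=|H(\varepsilon^m-\chi^m)|\le o(M)+O(\sqrt M/\omega_m)=o(M).$$

By bounded convergence, $M^{-1}\sum_{k\le M}E\min(1,|\varepsilon_k-\chi_k^m|^2)\to0$. The law of $\varepsilon_1$ is thus a weak limit of normal laws, hence normal, which is a contradiction. The last claim follows because $n\hat q_n$ eventually equals the Gaussian sequence $n\hat S_n/d_n$.

(2) Apply Theorem 3.7 with $h_{nk}=u_n(x_k)$. It gives $|H(\varepsilon^m-\eta^m)|_\infty=O(\sqrt M)$ w.p.1, where $\eta^m=(\eta_1,\dots,\eta_M)'$. The components of $H\eta^m$ are i.i.d. $N(0,\sigma^2M)$. By the Borel–Cantelli lemma, $|H\eta^m|_\infty\ge\sigma(M\log M)^{1/2}$ for all large $m$. Since $\varepsilon_n=o(\sqrt n)$, (5.2) yields

$$\limsup_n|S_{n+1}-S_n|/\phi_n>0\quad\text{w.p.1}.$$

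Under the stronger hypothesis this upper limit is infinite, which proves the last assertion. If (1.1) held, we would have $nq_n=O(\phi_n)$ and hence $S_n=W(n)+o(\phi_n)$. This is impossible, because $W(n+1)-W(n)=o(\phi_n)$. ∎

REMARK: The exponent $1/p$ in (4.1) cannot be lowered either, for the classical reason. Take $f^N(x,q)=f(x,q)=q$ above. If $n(q_n-\hat q_n)=O(n^{1/a})$ w.p.1 for some $a>p$, then differencing gives $\varepsilon_n=O(n^{1/a})$. By the Borel–Cantelli lemma, this forces $E|\varepsilon_1|^a<\infty$.

REMARK: Part (2) shows that Theorem 4.4 and formula (4.10) of Yin and Fitzpatrick (1992), as statements about the whole sequence of estimates, require a restriction on the approximations. Their proof converts an expansion in probability into an almost sure one by a Skorohod representation. That step preserves the distribution at each sample size, but need not preserve the joint distribution over all sample sizes. Corollary 4.3 supplies a sufficient restriction on $\delta_n$, and within the models (5.1) it is also necessary. The bound (4.1) needs no such restriction.
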